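# Inheriting Unknown Smoothness and Shape Conditions at the Parametric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function $f_*$ may satisfy many convex conditions: it may be monotone on one region, be convex on another, or have derivatives of limited size. Given $N$ such conditions, with no knowledge of which ones hold, and any pilot estimator, we construct from $n$ observations a single estimator that, with high probability, lies within $O(\sqrt{\log N/n})$ in $L_2$ of every condition that $f_*$ satisfies. Its mean squared error exceeds that of the pilot by $O(1/n)$, whatever $N$ is. Neither bound involves the dimension or the complexity of the conditions, and the errors need only a finite variance. The rate is optimal, and convexity cannot be dropped. We also determine the price of satisfying the conditions exactly. As a consequence, an estimator can be as smooth as $f_*$, up to constants, throughout a scale of Besov and Triebel–Lizorkin norms without the logarithmic loss in Donoho's de-noising theorem. As another, the smoothest-fit problem studied by Lim, applied to our estimator with a universal tolerance, estimates $f_*$ and its derivatives at the optimal Sobolev rates under any convex shape constraint.

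## 1. Introduction

We study the estimation of a function $f_*$ from observations

$$Y_i=f_*(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

when the estimate will be used for more than prediction. Lim [20] describes a trader who simulates the value of an option in order to find its second derivative. Such a user differentiates the fitted curve and reads its shape. The curve should be accurate, and it should not show roughness or changes of shape that $f_*$ lacks. Lim considers

$$\text{Problem (B):}\quad \text{Minimize } J(f)\quad\text{subject to}\quad \frac1n\sum_{i=1}^n(Y_i-f(X_i))^2\le S_n,$$

where $J$ is a squared Sobolev seminorm. The consistency theorem in [20] assumes that $J$ stays bounded along the solutions. How to choose $S_n$ so as to ensure this, and to obtain a rate, is left open. It is also observed there that the solution need not be convex when $f_*$ is.

These difficulties are instances of one question. Each of the statements "$J(f_*)\le u$," "$f_*$ is convex," and "$f_*$ increases on this interval" places $f_*$ in a convex set. If such a statement is known to be true, we can project any estimate onto the set. Usually it is not known. *Can one estimator inherit whichever conditions happen to be true, without being told which they are and without losing accuracy?*

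There are reasons to expect a negative answer. Accuracy alone only places an estimator with error $r_n$ within $r_n$ of each true condition, and $r_n$ can tend to zero arbitrarily slowly. Testing first does not help, because violations far larger than $n^{-1/2}$ can be undetectable [17], and the conditions that pass their tests can be incompatible with one another.

We show that the answer is nevertheless positive. The contributions are as follows.

1. For any closed convex sets $K_1,\dots,K_N$ and any pilot estimator $f_0$, we construct $\hat f_n$ such that, with probability at least $1-\delta$,
$$\operatorname{dist}(\hat f_n,K_l)^2\le \frac{16V\log(2N/\delta)}{n}\quad\text{for every }K_l\text{ containing }f_*,$$
$$\|\hat f_n-f_*\|^2\le\|f_0-f_*\|^2+\frac{16V\log(2/\delta)}{n}.$$
Here $V$ depends only on bounds for $|f_*|$ and the error variance. Theorem 1 gives the general form, which covers countably many convex functionals.

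2. We show that the first rate is optimal and fails without convexity. We also show that the price of belonging to the true sets exactly is a deterministic modulus of the family, evaluated at the parametric scale (Theorem 2).

3. We make any pilot as smooth as $f_*$, up to constants, in a whole scale of Besov and Triebel–Lizorkin norms at once, at a nearly parametric additive cost (Theorem 3).

4. We show that Problem (B), with $\hat f_n$ in place of the data, has a universal tolerance $S_n$ of order $(\log n)/n$. With high probability its solution satisfies $J(\hat g_n)\le J(f_*)$. This gives the optimal Sobolev rates for derivatives, in $L_2$ and uniformly, under finite variance and any convex shape constraint (Corollary 2 and Theorem 4).

### 1.1. Literature Review

Shape-constrained methods ordinarily take the constraint as given. This includes methods that repair an existing estimate, such as rearrangement [11].

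Guarantees of the form $J(\hat g_n)\le J(f_*)$ go back to Nemirovski [21] and to the one-sided inference of Donoho [13]. They are central in Davies and Kovac [12] and in Grasmair et al. [16]. These methods minimize one functional over a confidence region, and the $L_2$ rates obtained for the multiscale versions lose a logarithmic factor. Donoho [14] proved that soft thresholding is as smooth as $f_*$, up to constants, throughout a Besov and Triebel–Lizorkin scale, again with a logarithmic loss in risk. To our knowledge, it was not known that this loss can be avoided, or that such guarantees can be attached to an arbitrary estimator.

The plug-in property of Bickel and Ritov [5] asks that a rate-optimal estimator also estimate given functionals, typically linear ones, at the parametric rate. Corollary 1 is a one-sided version for arbitrary convex Lipschitz functionals, some of which cannot be estimated uniformly consistently.

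The closest work in method concerns hypothesis selection. Bousquet et al. [6, 7] seek a distribution whose total variation distance to each of $N$ candidates is at most that of the truth, up to a small error. Kale et al. [18] recently obtained the optimal sample size by running multiplicative weights over these $N$ constraints, with at most one observation per round; see also Aamand et al. [1]. Our procedure has the same architecture. It treats arbitrary convex functionals, which need not be Lipschitz or finite, and it allows heavy-tailed data. It also retains the accuracy of a pilot with leading constant one and a remainder independent of $N$.

Choosing each forecast so that a weighted family of tests cannot gain in expectation is the idea of defensive forecasting [24]; see also [15, 19]. Comparing iterates with their proximal images appears in online learning [9]. Our weight update uses the quadratic bounds of Catoni [10] and is related to second-order online aggregation [25].

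### 1.2. Organization of This Paper

Section 2 fixes the model and notation. Section 3 defines the estimator through a sequence of convex programs. Section 4 states the main theorem and its limits, and Section 5 treats smoothness and derivatives. Section 6 lists open questions. All proofs are in the appendices.

## 2. Definitions and Preliminaries

Let $P$ be a probability measure for which $L_2(P)$ is separable. We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$, and $\operatorname{dist}$ for the inner product, norm, and distance in $L_2(P)$. For constants $B>0$ and $\sigma\ge0$, let

$$\mathcal B=\{f\in L_2(P):|f|\le B\},\qquad V=\sigma^2+4B^2.$$

**Assumption 1.** *The pairs $(X_i,Y_i)$ are iid, $X_i$ has law $P$, $f_*\in\mathcal B$, $\mathbb E(\varepsilon_i|X_i)=0$, and $\mathbb E(\varepsilon_i^2|X_i)\le\sigma^2$. The law $P$ and the bounds $B,\sigma$ are known.*

In a simulation experiment, $P$ is chosen by the experimenter. Theorem 4 treats an unknown design law.

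A *pilot* is any $\mathcal B$-valued estimator $f_0$ independent of the $n$ observations. It can be computed from another part of the sample and truncated at $\pm B$.

A *criterion* is a convex, lower semicontinuous function $J:\mathcal B\to(-\infty,\infty]$ that is not identically infinite. A nonempty closed convex set $K\subset\mathcal B$ is identified with the criterion that equals zero on $K$ and infinity elsewhere. Define

$$M_J(g)=\min_{h\in\mathcal B}\{\|g-h\|^2+J(h)\},$$

and let $T_Jg$ be the unique minimizer. For a set $K$, these are $\operatorname{dist}(g,K)^2$ and the projection onto $K$. The function $M_J$ is convex and Fréchet differentiable with gradient $2(g-T_Jg)$, and $T_J$ is nonexpansive [4, chapter 12]. Strong convexity of the minimized function gives

$$M_J(g)-J(f)\le\|g-f\|^2-\|T_Jg-f\|^2\qquad\text{for all }f\in\mathcal B. \tag{1}$$

On $[0,1]^d$, $H^m$ denotes the Sobolev space of order $m$, with seminorm given by $|f|_m^2=\sum_{|\alpha|=m}\int_{[0,1]^d}(D^\alpha f)^2$.

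## 3. Convex Programming Formulation

Fix a finite or countable list of criteria $J_1,J_2,\dots$ and positive weights with $\sum_{l\ge1}\pi_l\le1/2$. For a list of length $N$ we take $\pi_l=1/(2N)$. Add the one-point set $\{f_0\}$ as criterion $J_0$, with $\pi_0=1/2$. Write $M_l$ and $T_l$ for $M_{J_l}$ and $T_{J_l}$.

Start from $w_{l,1}=\pi_l$. For $t=1,\dots,n$, let $g_t$ solve

$$\text{Problem (D):}\quad\text{Minimize}_{g\in\mathcal B}\ \sum_{l\ge0}w_{l,t}\{M_l(g)-M_l(0)\}.$$

Then read the $t$th observation, compute

$$\nu_{l,t}=g_t-T_lg_t,\qquad x_{l,t}=\frac{\nu_{l,t}(X_t)\{g_t(X_t)-Y_t\}}{4V},\qquad a_{l,t}=\frac{\|\nu_{l,t}\|^2}{32V},$$

and set

$$w_{l,t+1}=w_{l,t}\left(1+x_{l,t}+\tfrac12x_{l,t}^2-a_{l,t}\right).$$

The estimator is $\hat f_n=n^{-1}\sum_{t=1}^ng_t$.

For sets, Problem (D) minimizes a weighted sum of squared distances. The function $-\nu_{l,t}$ is the correction that the $l$th condition proposes, and the weight of that condition grows when the next observation supports the correction.

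**Proposition 1.** *At every step the weights are positive and summable, and Problem (D) has a unique solution. This solution is a measurable function of the pilot and the earlier observations, and*

$$\sum_{l\ge0}w_{l,t}\langle\nu_{l,t},g_t-f\rangle\le0\qquad\text{for all }f\in\mathcal B. \tag{2}$$

## 4. Inheritance and Its Limits

For $\delta\in(0,1)$, put

$$\tau_l^2=\frac{16V}{n}\log\frac1{\pi_l\delta}.$$

For a list of length $N$, let $\tau$ be the common value of $\tau_1,\dots,\tau_N$, so that $\tau^2=16V\log(2N/\delta)/n\ge\tau_0^2$.

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$,*

$$\|\hat f_n-f_*\|^2\le\|f_0-f_*\|^2+\tau_0^2 \tag{3}$$

*and*

$$\min_{h\in\mathcal B}\{\|\hat f_n-h\|^2+J_l(h)\}\le J_l(f_*)+\tau_l^2\qquad\text{for all }l\ge1. \tag{4}$$

*Furthermore, $\mathbb E\|\hat f_n-f_*\|^2\le\mathbb E\|f_0-f_*\|^2+12V/n$.*

Any estimator satisfies (4) with its own squared error in place of $\tau_l^2$. Theorem 1 says that, in every listed problem at once, $\hat f_n$ satisfies the bound it would have if its error were parametric. This holds even when its actual error does not tend to zero.

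**Corollary 1.** *On the event in Theorem 1, the following hold for all $l\ge1$.*

i. *If $J_l$ is a set $K_l$ containing $f_*$, then $\operatorname{dist}(\hat f_n,K_l)\le\tau_l$.*

ii. *If $J_l=2\tau_l\phi_l$, where $\phi_l$ is convex and 1-Lipschitz on $\mathcal B$, then $\phi_l(\hat f_n)\le\phi_l(f_*)+\tau_l$.*

**Remark 1.** In the trader's problem, list the conditions "increasing," "decreasing," "convex," and "concave" on each interval with endpoints in a grid of $n$ points. Add upper and lower bounds on the second derivative, at $n$ levels, on each such interval. One curve then satisfies all the true conditions to within $O(\sqrt{\log n/n})$. More generally, Kraft's inequality allows us to list every closed convex set that has a description in a fixed binary prefix code. A true condition with an $L$-bit description is inherited to within $4\{V(L+\log(2/\delta))/n\}^{1/2}$.

**Remark 2.** With probability at least $1-\delta$, every listed condition that $\hat f_n$ violates by more than $\tau_l$ is also violated by $f_*$. The fitted curve therefore provides simultaneous finite-sample tests of all the conditions.

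The next proposition shows that the rate, the convexity requirement, and the one-sided form of Corollary 1(ii) are all necessary.

**Proposition 2.** *Let $P$ be uniform on $[0,1]$, and consider estimators $\tilde f$ based on the $n$ observations.*

i. *Let the errors be $N(0,\sigma^2)$, $N\ge16$, and $0<\sigma^2\log N\le2nB^2$. There are $N$ closed convex sets such that every $\tilde f$ satisfies $\operatorname{dist}(\tilde f,K_l)\ge(\sigma/2)\sqrt{\log N/n}$ with probability at least $1/2$, for some $l$ and some $f_*\in K_l$.*

ii. *Let $\sigma\ge B$. For every $\tilde f$ there is a model satisfying Assumption 1, with $\|f_*\|\in\{0,B\}$, in which $\big|\|\tilde f\|-\|f_*\|\big|\ge B/2$ with probability at least $1/3$. In particular, the two conditions $\|f\|=0$ and $\|f\|=B$ cannot be inherited at any rate.*

We next ask what it costs to satisfy the conditions exactly. Given closed convex sets $K_1,\dots,K_N\subset\mathcal B$, call an estimator *$\delta$-faithful* if, in every model satisfying Assumption 1, it belongs with probability at least $1-\delta$ to all the $K_l$ that contain $f_*$. Define

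$$\omega(g,s)=\operatorname{dist}\Big(g,\ \mathcal B\cap\bigcap_{l:\,\operatorname{dist}(g,K_l)\le s}K_l\Big),\qquad \omega(s)=\sup_{g\in\mathcal B}\omega(g,s).$$

This is a modulus of regularity of the kind used in convex feasibility problems [3].

**Theorem 2.**

i. *Under Assumption 1, if $\omega(\tau)<\infty$, there is a $\delta$-faithful estimator $\tilde f$ such that, with probability at least $1-\delta$,*
$$\|\tilde f-f_*\|\le\|f_0-f_*\|+\tau+\omega(\tau).$$

ii. *Let the errors be $N(0,\sigma^2)$ with $\sigma\ge2B$, and let $\delta\le(2N)^{-4}$. For every $\delta$-faithful $\tilde f$ based on the $n$ observations and every $f_*\in\mathcal B$,*
$$\mathbb P\{\|\tilde f-f_*\|\ge\omega(f_*,\tau/13)\}\ge1/2.$$
*This holds even if $\tilde f$ uses a fixed pilot that happens to equal $f_*$.*

**Remark 3.** Nested sets have $\omega(s)\le s$, but two Sobolev conditions can already conflict. Let $P$ be uniform on $[0,1]$, $B=1$, $f(x)=x$, and $\eta=(3s^2)^{1/3}<1$. Take $K_1=\{|g|_1^2\le1-\eta\}$ and $K_2=\{|g|_2=0\}$. Then $f\in K_2$, and $\max(x,\eta)\in K_1$ is at distance $s$ from $f$. Every member of $K_1\cap K_2$ is affine with slope at most $1-\eta/2$, so $\omega(f,s)\ge\eta/(2\sqrt{12})$. Thus, an estimator that with high probability is no rougher than $f_*$ in both seminorms has error of order at least $n^{-1/3}$ at a linear function. This is slower than the minimax rate $n^{-2/5}$ for $H^2$. The slack in Theorem 1 is therefore needed.

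## 5. Smoothness Guarantees and Rates of Convergence

Let $J$ be a nonnegative criterion with $J(0)=0$, and consider

$$\text{Problem (B}'\text{):}\quad\text{Minimize}_{g\in\mathcal B}\ J(g)\quad\text{subject to}\quad\|g-\hat f_n\|^2\le S_n.$$

A solution $\hat g_n$ exists by weak compactness, and we take the one closest to $\hat f_n$. Let $\mathcal U_n=\{0\}\cup\{e^{i/n}:i\in\mathbb Z,\ |i|\le n^2\}$.

**Corollary 2.** *Assume Assumption 1. Suppose that the list has length $N$ and includes the sets $\{J\le u\}$, $u\in\mathcal U_n$. Take $S_n=(\tau+B/n)^2$. If $J(f_*)\in\{0\}\cup[e^{-n},e^n]$, then, on the event in Theorem 1,*

$$J(\hat g_n)\le J(f_*)\qquad\text{and}\qquad\|\hat g_n-f_*\|\le\|f_0-f_*\|+2\tau+B/n.$$

For a list of polynomial length, $S_n$ is of order $V\log(n/\delta)/n$. It does not depend on $J$, on $J(f_*)$, or on the error of the pilot, and it uses only an upper bound on the variance. The same $\hat f_n$ serves every functional whose level sets are listed.

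We now turn to many norms at once. Let $P$ be uniform on the $d$-dimensional torus. Let $(\psi_i)$ be a periodic Daubechies wavelet basis. Each index $i$ has a level $|i|\ge0$ and a dyadic cube $Q_i$ of side $2^{-|i|}$, with at most $2^d$ indices per cube. Put

$$G_jg=2^{jd/2}\sum_{|i|=j}|\langle g,\psi_i\rangle|\,\mathbf 1_{Q_i}.$$

Fix $s_0>0$, and let $\mathcal S$ consist of the norms

$$\big\|\big(2^{js}\|G_jg\|_{L_p}\big)_j\big\|_{\ell_q}\quad\text{and}\quad\big\|\,\|(2^{js}G_jg)_j\|_{\ell_q}\big\|_{L_p},\qquad 0<s\le s_0,\quad 1\le p,q\le\infty.$$

For sufficiently smooth wavelets, these are equivalent to the norms of $B^s_{p,q}$ and, when $p<\infty$, of $F^s_{p,q}$ [23, section 1.3]. Let $\Pi_k$ be the orthogonal projection onto levels at most $k$.

**Theorem 3.** *Under Assumption 1 with this $P$, for every $k\ge1$ and $\delta\in(0,1/2)$, there is an estimator $\tilde f_n$ such that*

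$$\mathbb P\big\{\|\tilde f_n\|_a\le2^{2d+5}\|f_*\|_a\ \text{ for all norms }\|\cdot\|_a\in\mathcal S\big\}\ge1-\delta$$

*and*

$$\big(\mathbb E\|\tilde f_n-f_*\|^2\big)^{1/2}\le\big(\mathbb E\|f_0-f_*\|^2\big)^{1/2}+\|f_*-\Pi_kf_*\|+C\sqrt{\frac{Vk^3\log(nk/\delta)}n},$$

*where $C$ depends only on $d$ and $s_0$.*

**Remark 4.** Take $k=\lceil\log^2n\rceil$ and $\delta=1/n$. The last term is $O(n^{-1/2}\log^{7/2}n)$. The energy of $f_*$ at level $j$ is at most $\|G_jf_*\|_{L_\infty}\|G_jf_*\|_{L_1}=O(B2^{-js}\|f_*\|_a)$. Hence, on any ball of the scale, the middle term is smaller than every power of $1/n$. If the pilot attains the minimax rate on one such ball, or adaptively on many, so does $\tilde f_n$, with no increase in the pilot's leading constant. For $p,q\ge1$, the smoothness property of Donoho [14] therefore needs no logarithmic loss.

Finally, we return to the setting of [20], in which the design law is unknown. Here $\|\cdot\|$ is the Lebesgue $L_2$ norm on $[0,1]^d$. Let $\mathcal C$ be any closed convex subset of $L_2$ containing zero. Examples are the whole space, the monotone functions, and the convex functions.

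**Assumption 2.** *The pairs $(X_i,Y_i)$ are iid, and $X_i$ has an unknown density on $[0,1]^d$ that is bounded away from zero. The errors and the known bounds $B,\sigma$ are as in Assumption 1. Also, $f_*\in\mathcal C\cap H^m$ with $2m>d$.*

**Theorem 4.** *Under Assumption 2, there is an estimator $\hat g_n$ such that, with probability tending to one, $\hat g_n\in\mathcal C$ and $|\hat g_n|_m\le|f_*|_m$. Furthermore,*

$$\|D^\alpha\hat g_n-D^\alpha f_*\|=\begin{cases}\mathcal O_p\big(n^{-(m-|\alpha|)/(2m+d)}\big),&|\alpha|<m,\\ o_p(1),&|\alpha|=m,\end{cases} \tag{5}$$

$$\|D^\alpha\hat g_n-D^\alpha f_*\|_\infty=\mathcal O_p\big((\log n/n)^{(m-|\alpha|-d/2)/(2m)}\big),\qquad|\alpha|<m-d/2. \tag{6}$$

*The estimator solves Problem (B′) with $J=|\cdot|_m^2$ on $\mathcal C\cap H^m$, $J=\infty$ elsewhere, and $S_n$ of order $(\log n)/n$. In its construction, $B$ and $\sigma$ are enlarged by a constant factor.*

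**Remark 5.** Without a shape constraint, these are the classical minimax rates [21, 22]. The point of Theorem 4 is that one estimator attains them together with the exact smoothness guarantee and the shape constraint. The boundedness assumed in [20] becomes a conclusion, and the derivatives of order $m$ are also estimated consistently.

## 6. Conclusions

We close with three questions that our results leave open.

### 6.1. Arbitrary Designs

Theorem 1 uses a known design law, and Theorem 4 dispenses with it by using smoothness. We do not know whether Theorem 1 holds in the empirical norm of an arbitrary fixed design when the errors have only a finite variance.

### 6.2. Uncountable Families

We handle a continuum of conditions by discretization. It would be useful to identify the quantity that replaces $\log N$ for a general family of convex sets.

### 6.3. Computation

The estimator requires $n$ convex programs, each involving the maps $T_l$. We have not studied its numerical behavior. Structured lists, such as the one in Remark 1, may allow much faster algorithms.

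## Appendix A. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Both $g_t$ and $T_lg_t$ lie in $\mathcal B$, so $|\nu_{l,t}|\le2B$ and $a_{l,t}\le1/32$. Because $1+x+x^2/2\ge1/2$, every update factor is positive. Because $|x_{l,t}|\le B(B+|Y_t|)/(2V)$, the factors are bounded uniformly in $l$. The weights therefore remain positive and summable.

On $\mathcal B$, the gradient of each $M_l$ has norm at most $4B$. Hence, the series in Problem (D) converges uniformly and can be differentiated term by term along segments of $\mathcal B$. It is strongly convex because $M_0(g)=\|g-f_0\|^2$. It thus has a unique minimizer, and (2) is the first-order condition in the direction $f-g_t$.

By strong convexity, the minimizer depends continuously on $f_0$ and on the weights in $\ell_1$, which gives measurability. We use jointly measurable versions of the random functions $g_t$ and $\nu_{l,t}$. Their values at $X_t$ are almost surely independent of the version, because $X_t$ has law $P$ and is independent of the past. □

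**Proof of Proposition 2.** (i) Let $r_1,\dots,r_N$ be Rademacher functions, let $\rho^2=\sigma^2\log N/(2n)$, and take $K_l=\{\rho r_l\}\subset\mathcal B$. The Kullback–Leibler divergence of the sample law under $\rho r_l$ from that under zero is $n\rho^2/(2\sigma^2)=(\log N)/4$. By Fano's inequality, every guess of a uniformly chosen $l$ fails with probability at least $1-1/4-\log2/\log N\ge1/2$. The points are $\sqrt2\rho$ apart, so an error smaller than $\rho/\sqrt2$ would identify $l$. This proves (i).

(ii) In the first model, $f_*=0$ and the $Y_i$ equal $\pm B$ with independent fair signs. In the second, there is no noise, and $f_*$ takes independent fair values $\pm B$ on $k$ equal intervals. Averaged over these values, the two sample laws agree whenever no two $X_i$ share an interval. Their total variation distance is therefore at most $n^2/k$. The probability of $\|\tilde f\|\ge B/2$ in the first model and the average probability of $\|\tilde f\|\le B/2$ in the second sum to at least $1-n^2/k$. Take $k=3n^2$. □

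## Appendix B. Proofs of Theorems 1–4 and Corollaries 1 and 2

The main step is an exponential inequality. We allow the regression function to vary with $t$, as the proof of Theorem 4 requires.

**Lemma B.1.** *Let $(\mathcal G_t)$ be a filtration such that $f_0$ is $\mathcal G_0$-measurable and $(X_t,Y_t)$ is $\mathcal G_t$-measurable. Suppose that $X_t$ has law $P$ and is independent of $\mathcal G_{t-1}$. Suppose that, given $\mathcal G_{t-1}$ and $X_t$, the response $Y_t$ has mean $\theta_t(X_t)$ and variance at most $\sigma^2$, where $\theta_t\in\mathcal B$ is $\mathcal G_{t-1}$-measurable. Define*

$$\Delta_{l,t}=\|g_t-\theta_t\|^2-\|T_lg_t-\theta_t\|^2=2\langle\nu_{l,t},g_t-\theta_t\rangle-\|\nu_{l,t}\|^2.$$

*Then*

$$\mathbb E\sum_{l\ge0}\pi_l\exp\Big(\frac1{16V}\sum_{t=1}^n\Delta_{l,t}\Big)\le1. \tag{B.1}$$

*Consequently, with probability at least $1-\delta$,*

$$\frac1n\sum_{t=1}^n\Delta_{l,t}\le\tau_l^2\qquad\text{for all }l\ge0. \tag{B.2}$$

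**Proof of Lemma B.1.** Write $\mathbb E_t$ for expectation given $\mathcal G_{t-1}$, and let $R_{l,t}=w_{l,t+1}/w_{l,t}$. Given $\mathcal G_{t-1}$ and $X_t$, the second moment of $g_t(X_t)-Y_t$ is at most $V$. Hence,

$$\mu_{l,t}\triangleq\mathbb E_tx_{l,t}=\frac{\langle\nu_{l,t},g_t-\theta_t\rangle}{4V},\qquad\tfrac12\mathbb E_tx_{l,t}^2\le a_{l,t}.$$

Step 1. We bound the total weight. The last display gives $\mathbb E_tR_{l,t}\le1+\mu_{l,t}$. By (2) with $f=\theta_t$, we have $\sum_lw_{l,t}\mu_{l,t}\le0$. Therefore, $\mathbb E_t\sum_lw_{l,t+1}\le\sum_lw_{l,t}$, and

$$\mathbb E\sum_lw_{l,n+1}\le1. \tag{B.3}$$

Step 2. We bound the reciprocal of the update factor, omitting subscripts. Because $1+x+x^2/2\ge1/2$, we have $R\ge(1-2a)(1+x+x^2/2)$. Also,

$$(1+x+x^2/2)(1-x+x^2/2)=1+x^4/4\ge1.$$

Since $(1-2a)^{-1}\le e^{3a}$ for $0\le a\le1/32$, it follows that

$$\mathbb E_tR^{-1}\le\frac{1-\mu+a}{1-2a}\le e^{-\mu+4a}=e^{-\Delta/(8V)}.$$

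Define $w_l'=\pi_l\prod_{t=1}^nR_{l,t}^{-1}e^{\Delta_{l,t}/(8V)}$. Because $\Delta_{l,t}$ is $\mathcal G_{t-1}$-measurable, successive conditioning gives

$$\mathbb E\sum_lw_l'\le1. \tag{B.4}$$

Step 3. The $l$th summand in (B.1) equals $(w_{l,n+1}w_l')^{1/2}$, which is at most $(w_{l,n+1}+w_l')/2$. Thus, (B.3) and (B.4) give (B.1). By Markov's inequality, the sum in (B.1) is at most $1/\delta$ with probability at least $1-\delta$. Each summand is then at most $1/\delta$, which is (B.2). □

**Proof of Theorem 1.** Apply Lemma B.1 with $\theta_t=f_*$. Because $T_0g_t=f_0$, convexity of the squared norm gives

$$\|\hat f_n-f_*\|^2-\|f_0-f_*\|^2\le\frac1n\sum_t\Delta_{0,t}.$$

For $l\ge1$, convexity of $M_l$ and (1) give

$$M_l(\hat f_n)\le\frac1n\sum_tM_l(g_t)\le J_l(f_*)+\frac1n\sum_t\Delta_{l,t}.$$

Now (B.2) yields (3) and (4). Jensen's inequality applied to the term $l=0$ of (B.1) gives $\mathbb E\sum_t\Delta_{0,t}\le16V\log2\le12V$, which proves the last claim. □

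**Proof of Corollary 1.** Part (i) is (4) with $J_l(f_*)=0$. For (ii), let $h\in\mathcal B$ and $s=\|\hat f_n-h\|$. Then

$$s^2+2\tau_l\phi_l(h)\ge s^2-2\tau_ls+2\tau_l\phi_l(\hat f_n)\ge2\tau_l\phi_l(\hat f_n)-\tau_l^2.$$

Substitute this into (4) and divide by $2\tau_l$. □

**Proof of Theorem 2.** (i) Let $\tilde f$ be the projection of $\hat f_n$ onto the intersection that defines $\omega(\hat f_n,\tau)$. Then $\|\tilde f-\hat f_n\|\le\omega(\tau)$. On the event in Theorem 1, every $K_l$ containing $f_*$ takes part in this intersection, so $\tilde f$ is $\delta$-faithful. The error bound follows from (3).

(ii) Put $s^2=\sigma^2\log(1/\delta)/(4n)$. Since $V\le2\sigma^2$ and $\log(2N/\delta)\le\frac54\log(1/\delta)$, we have $\tau^2\le160s^2$. Hence, $s\ge\tau/13$.

Suppose that $h\in K_l$ and $\|h-f_*\|\le s$. Write $\mathbb P_h$ for the sample law with regression function $h$. Because $(f_*-h)^2\le\sigma^2$ and $e^y\le1+2y$ on $[0,1]$,

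$$\mathbb E_h\Big(\frac{d\mathbb P_{f_*}}{d\mathbb P_h}\Big)^2=\Big(\int e^{(f_*-h)^2/\sigma^2}dP\Big)^n\le e^{2ns^2/\sigma^2}=\delta^{-1/2}.$$

Faithfulness gives $\mathbb P_h(\tilde f\notin K_l)\le\delta$. By the Cauchy–Schwarz inequality, $\mathbb P_{f_*}(\tilde f\notin K_l)\le\delta^{1/4}\le1/(2N)$. With probability at least $1/2$, $\tilde f$ therefore belongs to every $K_l$ within $s$ of $f_*$. On that event, $\|\tilde f-f_*\|\ge\omega(f_*,s)\ge\omega(f_*,\tau/13)$. □

**Proof of Corollary 2.** Choose $u\in\mathcal U_n$ with $J(f_*)\le u\le e^{1/n}J(f_*)$. By Corollary 1, some $h\in\mathcal B$ satisfies $J(h)\le u$ and $\|h-\hat f_n\|\le\tau$. The function $e^{-1/n}h$ is within $\tau+B/n$ of $\hat f_n$, so it is feasible for Problem (B′). Convexity and $J(0)=0$ give $J(e^{-1/n}h)\le J(f_*)$. Hence, $J(\hat g_n)\le J(f_*)$. The error bound follows from (3) and $\|\hat g_n-\hat f_n\|\le\tau+B/n$. □

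**Proof of Theorem 3.** Step 1. We reduce the scale to finitely many seminorms. Put $J_a(g)=\|\Pi_kg\|_a$, allowing $0\le s\le\lceil s_0\rceil$. Each $J_a$ is a seminorm that is nondecreasing in the absolute value of every wavelet coefficient. It involves $k+1$ levels and functions that are constant on $2^{kd}$ equal cubes. Changing $s$, $1/p$, or $1/q$ by $\eta$ therefore changes $J_a$ by a factor of at most $2^{k\eta}$, $2^{kd\eta}$, or $(k+1)^\eta$, respectively.

Let $\mathcal A$ index the seminorms of both types for which $s$, $1/p$, and $1/q$ are multiples of $1/k$. Then $|\mathcal A|\le Ck^3$, and every $J_a$ is within a factor $2^{d+2}$ of one indexed by $\mathcal A$. Comparison with the case $s=0$, $p=q=2$ also gives

$$2^{-ck}\|\Pi_kg\|\le J_a(g)\le2^{ck}\|\Pi_kg\|,\qquad c=\lceil s_0\rceil+d+1. \tag{B.5}$$

Step 2. We define the estimator. Let $I=\lceil2ck+\log_2n\rceil$ and $u_r=B2^{ck-r}$ for $0\le r\le I$. Compute $\hat f_n$ from the list

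$$K_{a,r}=\{g\in\mathcal B:J_a(g)\le u_r\},\qquad a\in\mathcal A,\quad0\le r\le I.$$

By (B.5), $K_{a,0}=\mathcal B$. Let $r(a)$ be the largest $r$ with $\operatorname{dist}(\hat f_n,K_{a,r})\le\tau$, and let $h_a$ be the projection of $\hat f_n$ onto $K_{a,r(a)}$.

If $r(a)=I$ for some $a$, set $\tilde f_n=0$. In this case, (B.5) gives $\|\Pi_k\hat f_n\|\le\tau+B/n$.

Otherwise, let $\tilde f_n$ have no coefficients above level $k$. For $|i|\le k$, give its $i$th coefficient the sign of $\langle\hat f_n,\psi_i\rangle$ and the absolute value

$$\min\Big\{|\langle\hat f_n,\psi_i\rangle|,\ \min_{a\in\mathcal A}|\langle h_a,\psi_i\rangle|\Big\}.$$

Then $\langle\tilde f_n-\hat f_n,\psi_i\rangle^2\le\sum_a\langle h_a-\hat f_n,\psi_i\rangle^2$ for $|i|\le k$. In both cases, for every sample,

$$\|\tilde f_n-\Pi_k\hat f_n\|\le|\mathcal A|^{1/2}\tau+B/n.$$

We also have $\|\Pi_k\hat f_n-f_*\|\le\|\hat f_n-f_*\|+\|f_*-\Pi_kf_*\|$ and $\tau^2\le CV\log(nk/\delta)/n$. The risk bound now follows from Theorem 1 and Minkowski's inequality.

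Step 3. We verify smoothness on the event in Theorem 1. There is nothing to prove if $\tilde f_n=0$, so suppose that $r(a)<I$ for all $a\in\mathcal A$. By Corollary 1, $f_*\notin K_{a,r(a)+1}$. Monotonicity in the coefficients then gives

$$J_a(\tilde f_n)\le J_a(h_a)\le u_{r(a)}\le2J_a(f_*)\qquad\text{for all }a\in\mathcal A.$$

For any norm in $\mathcal S$, apply the comparison in Step 1 to both $\tilde f_n$ and $f_*$. This gives $\|\tilde f_n\|_a\le2^{2d+5}\|\Pi_kf_*\|_a\le2^{2d+5}\|f_*\|_a$. □

**Proof of Theorem 4.** For $h$ with $1/h$ an integer, partition $[0,1]^d$ into cubes of side $h$. Let $\Phi_h$ be the orthonormal basis of piecewise polynomials of degree less than $m$ obtained by rescaling one fixed orthonormal polynomial basis to each cube. We use three standard inequalities for $u\in H^m$ and cubes $Q$ of the partition:

$$\inf_{\deg p<m}\|u-p\|_{L_\infty(Q)}\le Ch^{m-d/2}|u|_{H^m(Q)}, \tag{B.6}$$

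$$\|D^\alpha u\|_\infty\le Ch^{-|\alpha|-d/2}\Big(\max_{\varphi\in\Phi_h}|\langle u,\varphi\rangle|+h^m|u|_m\Big),\qquad|\alpha|<m-d/2, \tag{B.7}$$

$$\|D^\alpha u\|\le C\big(\|u\|+\|u\|^{1-|\alpha|/m}|u|_m^{|\alpha|/m}\big),\qquad|\alpha|<m. \tag{B.8}$$

The first two follow by scaling from the Bramble–Hilbert lemma and the Sobolev embedding on the unit cube [8, chapter 4]. The third is the interpolation inequality [2, chapter 5].

Step 1. We produce observations with a uniform design. Let $M$ be the dimension of the polynomials of degree less than $m$, and choose $M$ interior points of the unit cube at which interpolation by these polynomials is uniquely solvable. By continuity of the interpolation matrix, there are disjoint balls around these points and a constant $\Lambda\ge1$ with the following property. For any choice of one point from each ball, the Lagrange polynomials exist and satisfy $\sum_j|L_j|\le\Lambda$ on the cube.

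Partition $[0,1]^d$ into $k^d$ cubes, where $k=\lfloor(n/\log^2n)^{1/d}\rfloor$, and rescale the balls to each cube. Let $G$ be the smallest number of design points in a rescaled ball. By the Chernoff and union bounds, $G\ge cn/k^d$ with probability tending to one, for some $c>0$. Condition on such a design. In each cube, form $G$ disjoint groups, each containing one design point from every ball.

Let $n'=\lfloor Gk^d/4\rfloor$, which is of order $n$. For $t=1,\dots,2n'$, draw $U_t$ uniformly and independently, and take the next unused group in the cube containing $U_t$. Let $\tilde Y_t$ be the value at $U_t$ of the polynomial interpolating that group's responses. If no group remains, set $\tilde Y_t=0$.

The errors in an unused group are conditionally independent of the past. Hence, given the past and $U_t$, the response $\tilde Y_t$ has variance at most $\Lambda^2\sigma^2$ and mean $\theta_t(U_t)$. On each cube, $\theta_t$ is the interpolant of $f_*$ at the next group, or zero if none remains. It is determined by the past, and $|\theta_t|\le\Lambda B$. From now on, replace $B,\sigma$ by $\Lambda B,\Lambda\sigma$, so that Lemma B.1 applies with $P$ uniform.

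The probability that some cube receives $G$ or more of the $U_t$ is at most $k^de^{-G/6}\to0$. Outside this event, (B.6), summed in squares over the cubes, gives

$$\max_t\|\theta_t-f_*\|\le\beta\triangleq Ck^{-m}|f_*|_m=o(n^{-1/2}),$$

where the last equality uses $2m>d$.

Step 2. We construct the pilot. Take $h_0\asymp n^{-1/(2m+d)}$. For $\varphi\in\Phi_{h_0}$, let $c_\varphi=(n')^{-1}\sum_{t\le n'}\tilde Y_t\varphi(U_t)$, and let $f_0$ be $\sum c_\varphi\varphi$ truncated at $\pm B$. The variables $\tilde Y_t\varphi(U_t)-\langle\theta_t,\varphi\rangle$ are martingale differences with variance at most $V$. Together with (B.6), this gives

$$\|f_0-f_*\|=\mathcal O_p\big((nh_0^d)^{-1/2}+\beta+h_0^m\big)=\mathcal O_p(n^{-m/(2m+d)}). \tag{B.9}$$

Step 3. We construct $\hat g_n$. Take $h_1\asymp(\log n/n)^{1/(2m)}$. List the sets $\{J\le u\}$, $u\in\mathcal U_n$, and all nonempty sets

$$\{g\in\mathcal B:\pm\langle g,\varphi\rangle\le iB/n\},\qquad\varphi\in\Phi_{h_1},\quad i\in\mathbb Z,\quad|i|\le n.$$

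The list has length $O(n^2)$. Compute $\hat f_n$ from the last $n'$ pairs $(U_t,\tilde Y_t)$. With $\delta=1/n$, the corresponding $\tau^2$ is of order $(\log n)/n$. Let $\hat g_n$ solve Problem (B′) with $S_n=4\tau^2$.

Work on the event where (B.2) and the bound on $\|\theta_t-f_*\|$ hold, whose probability tends to one. If a listed set $K_l$ contains $f_*$, the projection inequality gives $\langle\nu_{l,t},g_t-f_*\rangle\ge\|\nu_{l,t}\|^2$. Hence,

$$\Delta_{l,t}\ge\|\nu_{l,t}\|^2-2\beta\|\nu_{l,t}\|.$$

If $\rho^2$ is the average of $\|\nu_{l,t}\|^2$ over $t$, then (B.2) gives $\rho^2\le\tau^2+2\beta\rho$. By convexity of the distance,

$$\operatorname{dist}(\hat f_n,K_l)\le\rho\le\tau+2\beta. \tag{B.10}$$

For $l=0$, (B.2) and the triangle inequality give $\|\hat f_n-f_*\|\le\|f_0-f_*\|+\tau+2\beta$.

For large $n$, we have $2\beta+B/n\le\tau$ and $J(f_*)\in\{0\}\cup[e^{-n},e^n]$. The proof of Corollary 2, with (B.10) in place of Corollary 1, yields $J(\hat g_n)\le J(f_*)$. In particular, $\hat g_n\in\mathcal C$.

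Step 4. We derive the rates. Put $u=\hat g_n-f_*$. Step 3 gives $|u|_m\le2|f_*|_m$ and $\|u\|\le\|f_0-f_*\|+4\tau$. Applying (B.10) to the listed half-spaces gives $|\langle u,\varphi\rangle|\le4\tau$ for all $\varphi\in\Phi_{h_1}$. Now (B.8) and (B.9) prove the first line of (5), and (B.7) with $h=h_1$ proves (6).

For the derivatives of order $m$, the inequality $|f_*+u|_m\le|f_*|_m$ gives

$$|u|_m^2\le-2\sum_{|\alpha|=m}\langle D^\alpha u,D^\alpha f_*\rangle.$$

Given $\eta>0$, approximate each $D^\alpha f_*$ within $\eta$ in $L_2$ by a smooth function compactly supported in the open cube. Integration by parts bounds the right-hand side by $C\eta|f_*|_m+C_\eta\|u\|$. Let $n\to\infty$ and then $\eta\to0$. □

## References

[1] Aamand A, Aliakbarpour M, Chen JY, Silwal S, Stevens R, Zou L-Y (2026) A good way to find good hypotheses. arXiv:2612.03066.

[2] Adams RA, Fournier JJF (2003) *Sobolev Spaces*, 2nd ed. (Academic Press).

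[3] Bauschke HH, Borwein JM (1996) On projection algorithms for solving convex feasibility problems. *SIAM Rev.* 38:367–426.

[4] Bauschke HH, Combettes PL (2017) *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. (Springer).

[5] Bickel PJ, Ritov Y (2003) Nonparametric estimators which can be "plugged-in." *Ann. Statist.* 31:1033–1053.

[6] Bousquet O, Braverman M, Efremenko K, Kol G, Moran S (2021) Statistically near-optimal hypothesis selection. arXiv:2108.07880.

[7] Bousquet O, Kane D, Moran S (2019) The optimal approximation factor in density estimation. *Proc. Conf. Learning Theory*.

[8] Brenner SC, Scott LR (2008) *The Mathematical Theory of Finite Element Methods*, 3rd ed. (Springer).

[9] Cai Y, Daskalakis C, Luo H, Wei C-Y, Zheng W (2025) Proximal regret and proximal correlated equilibria. Preprint.

[10] Catoni O (2012) Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48:1148–1185.

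[11] Chernozhukov V, Fernández-Val I, Galichon A (2009) Improving point and interval estimators of monotone functions by rearrangement. *Biometrika* 96:559–575.

[12] Davies PL, Kovac A (2001) Local extremes, runs, strings and multiresolution. *Ann. Statist.* 29:1–65.

[13] Donoho DL (1988) One-sided inference about functionals of a density. *Ann. Statist.* 16:1390–1420.

[14] Donoho DL (1995) De-noising by soft-thresholding. *IEEE Trans. Inform. Theory* 41:613–627.

[15] Farina G, Perdomo JC (2026) An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592.

[16] Grasmair M, Li H, Munk A (2018) Variational multiscale nonparametric regression: Smooth functions. *Ann. Inst. H. Poincaré Probab. Statist.* 54:1058–1097.

[17] Ingster YI, Suslina IA (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models* (Springer).

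[18] Kale S, Shaeiri A, Talwar K (2026) Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003.

[19] Lee D, Noarov G, Pai M, Roth A (2021) Online minimax multiobjective optimization: Multicalibeating and other applications. arXiv:2108.03837.

[20] Lim E (2024) Estimating a function and its derivatives under a smoothness condition. arXiv preprint, May 2024.

[21] Nemirovski AS (1985) Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.* 23:1–11.

[22] Stone CJ (1982) Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10:1040–1053.

[23] Triebel H (2008) *Function Spaces and Wavelets on Domains* (European Mathematical Society).

[24] Vovk V, Takemura A, Shafer G (2005) Defensive forecasting. *Proc. Artificial Intelligence and Statistics*.

[25] Wintenberger O (2017) Optimal learning with Bernstein online aggregation. *Machine Learning* 106:119–141.
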